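\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\mc}{\mathcal}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}

\title{Stagewise Policy Gradient and the Geometry of Low-Rank Saddles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Singular learning theory predicts that reinforcement learning passes through plateaus of decreasing regret and increasing local learning coefficient (LLC). We prove this for stochastic policy gradient when the trained weights are products of two matrices with small initialization. In any finite Markov decision process and for almost every positive reward, penalized REINFORCE on a factorized softmax policy visits plateaus of rank $0,1,2,\ldots$ in turn. We give exact formulas for the limiting transition times and for the LLC of each plateau policy. The underlying theorem concerns general smooth non-convex losses. For an open dense set of losses it also holds without noise, which proves the saddle-to-saddle and greedy low-rank learning conjectures for generic losses at depth two.
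\end{abstract}

\section{Introduction}

Why should an agent trained by policy gradient learn in stages, and why should each stage be more complex than the last? Elliott et al.\ \cite{Elliott} answer these questions for an idealized Bayesian learner. From that answer they draw two predictions about stochastic gradient descent (SGD): training moves between plateaus by sudden drops in regret, and the local learning coefficient rises at each drop. They observe these ``opposing staircases'' experimentally, and leave open a theory of the gradient-based process itself.

The difficulty is to follow a trajectory through a whole sequence of saddles. This is already a known problem for a loss $F(AB^T)$ trained from small weights. Li, Luo and Lyu \cite{LLL} and Jacot et al.\ \cite{Jacot} proposed that gradient flow raises the rank of $AB^T$ greedily, one unit at a time, and analyzed the first transition. The proofs known to us for the whole sequence need special structure in $F$, such as whitened or diagonal data or a restricted isometry property. The regret of a Markov decision process has none of these and is not convex.

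We treat general losses. Our contributions are as follows.
\begin{enumerate}
\item In Section \ref{sec:setting} we set up \textbf{a state space that records the dormant directions of the network}, by attaching a flag of subspaces to the weights.
\item In Section \ref{sec:theorem} we state \textbf{a staircase theorem for SGD}, with exact transition times, for every coercive loss satisfying a Morse condition. It extends to any number of factorized layers.
\item In the same section we show that \textbf{gradient flow is greedy for an open dense set of losses}.
\item In Section \ref{sec:rl} we deduce \textbf{opposing staircases for REINFORCE} for almost every positive reward, and determine the widths for which the LLC rises strictly.
\end{enumerate}
Section \ref{sec:discussion} discusses earlier work and the limits of these results. The dynamical theorems are proved in Appendix \ref{app}.

\section{Background}

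\subsection{The Local Learning Coefficient}

Let $\mc K\ge0$ be real analytic with $\mc K(w^*)=0$. Its LLC at $w^*$ is the supremum of the $s$ for which $\mc K^{-s}$ is integrable near $w^*$ \cite{Watanabe,Lau}. This number is the coefficient of $\log n$ in the local free energy at sample size $n$. It is unchanged if $\mc K$ is replaced by a comparable function, and it is additive over sums of functions of disjoint variables.

\subsection{Reinforcement Learning Preliminaries}\label{sec:prelim}

Fix a finite-horizon Markov decision process with finite state and action sets $\mc S,\mc A$, arbitrary stochastic transitions, and rewards $\rho\in(0,\infty)^{\mc S\times\mc A}$. Let $\pi_P(a|s)>0$ be a policy depending analytically on $P\in\RR^{m\times d}$. Write $q_P$ for the law of a trajectory $\omega$, $R(\omega)$ for its total reward, and $\mu_P(s,a)$ for the expected number of visits to $(s,a)$. The \emph{penalized regret} is
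\begin{equation}\label{eq:regret}
F(P)=R_{\max}-\langle\rho,\mu_P\rangle+\Omega(P),
\end{equation}
where $\Omega$ is smooth and \emph{coercive}, meaning that $\Omega(P)\to\infty$ as $|P|\to\infty$. REINFORCE \cite{Williams} estimates $\nabla F(P)$ by averaging
\[
-R(\omega)\nabla_P\log q_P(\omega)+\nabla\Omega(P)
\]
over a batch of independent trajectories. The batch size is any fixed positive integer.

Let $\mc O$ be the open set on which the Fisher information of $q_P$ in the variable $P$ is positive definite. The basic example is the softmax policy on $m+1$ actions with logits $(P\phi(s),0)$, where the features $\phi(s)$ of the reachable states span $\RR^d$. There $\mc O=\RR^{m\times d}$. The matrix $P$ may also be an increment to a weight matrix inside a nonlinear network, as in low-rank adaptation \cite{LoRA}.

\section{Factorized Learning}\label{sec:setting}

\subsection{The Training Process}

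Let $F\colon\RR^{m\times d}\to\RR$ be any smooth coercive function. We train $A\in\RR^{m\times h}$ and $B\in\RR^{d\times h}$ on the loss $G=F(P)$, where $P=AB^T$. Put
\[
Z=\begin{pmatrix}A\\B\end{pmatrix},\qquad
S[\xi]=-\begin{pmatrix}0&\xi\\ \xi^T&0\end{pmatrix},\qquad
S=S[\nabla F(P)].
\]
Gradient flow is $\dot Z=SZ$. SGD with step size $\eta$ and initialization scale $\eps$ is
\begin{equation}\label{eq:sgd}
Z_{k+1}=(I+\eta S[g_k])Z_k,\qquad Z_0=\eps\bar Z,
\end{equation}
where $\bar Z$ is fixed and $g_k$ estimates the gradient of $F$. We write $Z(t)=Z_{\lfloor t/\eta\rfloor}$, $P(t)$ for the corresponding product, and $L=\log(1/\eps)$.

\begin{assumption}\label{ass}
Given the past, the law of $g_k$ depends only on the current product $P$, and its mean is $\nabla F(P)$. The variable $g_k$ is bounded, uniformly for $P$ in bounded sets.
\end{assumption}

This is assumed throughout. We call the noise \emph{nondegenerate} if the covariance of $g_k$ is uniformly positive definite for $P$ in a neighborhood of $\{F\le F(0)\}$. No noise is added to $A$ or $B$, so the noise in $Z$ is always proportional to $Z$.

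\subsection{Plateaus}

Put $d_-=\min(m,d)$ and $d_+=\max(m,d)$, and assume $d_+\ge2$. The number of transitions that we follow is
\[
K=\min(h,d_-,d_+-1).
\]
This is the largest possible rank of $P$, except in the \emph{square case} $m=d\le h$, where it is one less.

Call $P$ \emph{critical} if $F(P)\le F(0)$ and $P$ is a critical point of $F$ on the manifold of matrices of its own rank. The latter condition says that $P^T\nabla F(P)=0$ and $\nabla F(P)P^T=0$. If $P$ has rank $r$, it implies $\rank\nabla F(P)\le d_--r$.

\begin{definition}
The loss $F$ is \emph{Morse} if, at every critical $P$ of every rank $r$, the Hessian of $F$ on the rank $r$ manifold is nonsingular and $\nabla F(P)$ has $d_--r$ distinct positive singular values
\[
\sigma_1(P)>\cdots>\sigma_{d_--r}(P)>0.
\]
We set $\sigma_i(P)=0$ for larger $i$. A \emph{plateau} is a critical $P$ that is a local minimum of $F$ among matrices of its own rank.
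\end{definition}

The matrix $0$ is a plateau. At a critical $P$ the nonzero eigenvalues of $S$ are the $\pm\sigma_i$. We write $e_i\in\RR^{m+d}$ for a unit eigenvector with eigenvalue $\sigma_i>0$.

\subsection{Flags and Greedy Curves}

Call $Z$ \emph{balanced} if $A^TA=B^TB$. Then $\rank Z=\rank P$, and
\[
X=ZZ^T=\begin{pmatrix}(PP^T)^{1/2}&P\\P^T&(P^TP)^{1/2}\end{pmatrix}
\]
is determined by $P$. Let $\mc M_r$ be the manifold of tuples $(X,\Pi_{r+1},\ldots,\Pi_K)$ in which $X$ has this form and rank $r$, and
\[
\col X\subset\Pi_{r+1}\subset\cdots\subset\Pi_K\subset\RR^{m+d},\qquad\dim\Pi_j=j.
\]
Gradient flow acts on $\mc M_r$ by $\dot X=SX+XS$, with the subspaces transported by $\dot z=Sz$. The subspaces stand for directions in which the weights are still too small to affect the loss. A plateau $P$ of rank $r\le K$ determines an equilibrium $p(P)\in\mc M_r$, with
\[
\Pi_j=\col X+\operatorname{span}(e_1,\ldots,e_{j-r}).
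\]

Suppose $r<K$. By Lemma \ref{lem:exit}, exactly one orbit in $\mc M_{r+1}$ tends to $p(P)$ as $t\to-\infty$, where we set $\Pi_{r+1}=\col X$ along the orbit. We call it the \emph{exit orbit}, and its image in $\RR^{m\times d}$ the \emph{greedy curve} of $P$. It is obtained by appending an infinitesimal multiple of $e_1$ as a new column to a balanced factorization of $P$ and running gradient flow. This is one step of the greedy low-rank learning algorithm of \cite{LLL}.

\begin{definition}
A Morse loss is \emph{transverse} if there are plateaus $0=P_0,P_1,\ldots,P_K$, with $\rank P_r=r$, such that for each $r<K$ the exit orbit of $P_r$ converges to $p(P_{r+1})$.
\end{definition}

\section{The Staircase Theorem}\label{sec:theorem}

Given plateaus $P_0,\ldots,P_K$ with $\rank P_r=r$, define $\tau_0=0$ and $\tau_1,\ldots,\tau_K$ by the triangular system
\begin{equation}\label{eq:times}
\sum_{r=0}^{j-1}\sigma_{j-r}(P_r)\,(\tau_{r+1}-\tau_r)=1,\qquad j=1,\ldots,K.
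\end{equation}
In the square case define $\tau_{K+1}$ by the same equation with $j=K+1$. Otherwise set $\tau_{K+1}=\infty$. The $\tau_j$ increase strictly because the singular values are distinct.

\begin{theorem}\label{thm:main}
Let $F$ be Morse, and let $\eps,\eta\to0$ with $\eta L\to0$. Suppose that one of the following holds.
\begin{itemize}
\item[(S)] The noise is nondegenerate, $\log(1/\eta)=o(L)$, and $\rank\bar Z\ge K$.
\item[(G)] The loss is transverse, and $\det(e_i^T\bar z_j)_{i,j\le k}\ne0$ for all $k\le K$, where the $e_i$ are taken at $P=0$ and the $\bar z_j$ are the columns of $\bar Z$.
\end{itemize}
Fix $T,\gamma>0$. With probability tending to one there are plateaus $P_0,\ldots,P_K$, with $\rank P_r=r$, having the following properties.
\begin{enumerate}
\item \emph{Stages}: $|P(\tau L)-P_r|\le\gamma$ whenever $\tau_r+\gamma\le\tau\le\min(\tau_{r+1}-\gamma,T)$.
\item \emph{Descent}: $F(P_0)>F(P_1)>\cdots>F(P_K)$.
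\item \emph{Greedy selection}: if the greedy curve of $P_r$ converges to a plateau of rank $r+1$, then that plateau is $P_{r+1}$.
\end{enumerate}
Under (G) the plateaus are deterministic, and the conclusions also hold for gradient flow.
\end{theorem}

The condition on $\bar Z$ in (G) holds almost everywhere. The condition on $F$ is generic too.

\begin{theorem}\label{thm:generic}
Transversality is preserved by all perturbations that are sufficiently small in the uniform $C^2$ norm. Every smooth coercive loss can be made transverse by a compactly supported perturbation that is arbitrarily small in any given $C^k$ norm.
\end{theorem}

Equation \eqref{eq:times} has a simple reading. Give the $j$th mode of the network a \emph{clock} $c_j(\tau)$, which is the logarithm of its size divided by $L$. The clock starts at $-1$, runs at speed $\sigma_{j-r}(P_r)$ during plateau $r<j$, and stops on reaching $0$ at time $\tau_j$. Thus a dormant mode keeps the size it has accumulated, while its direction is realigned at each transition. For $F(P)=\frac12|P-M|^2$ the speed of clock $j$ is always the $j$th singular value $s_j$ of $M$, and we recover the times $\tau_j=1/s_j$ of \cite{Saxe,Gidel}.

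Now let $F$ depend on several matrices $P^1,\ldots,P^\ell$, each with its own factorization and none in the square case. Ranks become vectors. The Morse condition refers to the Hessian on the product of the fixed-rank manifolds and to the singular values of each partial gradient separately. In a layer of current rank $r$, clock $j>r$ runs at the $(j-r)$th singular value of that layer's gradient.

\begin{theorem}\label{thm:layers}
Let $F$ be Morse, let $\eps,\eta\to0$ with $\eta L\to0$, and assume (S), with the rank condition in every layer. In the sense of Theorem \ref{thm:main}(1), training follows a finite sequence of plateaus. The plateau changes exactly when a clock reaches zero, and $F$ then decreases strictly. The rank of each layer equals the number of its clocks that have reached zero.
\end{theorem}

\section{Implications for Reinforcement Learning}\label{sec:rl}

\subsection{Almost Every Reward}

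\begin{prop}\label{prop:rl}
For Lebesgue almost every $\rho$ such that $\{F\le F(0)\}\subset\mc O$, the penalized regret \eqref{eq:regret} is Morse, and REINFORCE satisfies Assumption \ref{ass} with nondegenerate noise.
\end{prop}

\begin{proof}
At reachable states $\pi_P(a|s)=\mu_P(s,a)/\sum_{a'}\mu_P(s,a')$. A direction that annihilates $\mu_P$ therefore annihilates $q_P$, so $P\mapsto\mu_P$ is an immersion on $\mc O$. Hence $\rho\mapsto\nabla F(P)$ is a submersion for each $P\in\mc O$.

Let $\mc R$ be the rank $r$ part of $\mc O$. By parametric transversality, for almost every $\rho$ the map $P\mapsto(P,\nabla F(P))$ on $\mc R$ is transverse to the normal bundle of $\mc R$. This is the Hessian condition. The part of the normal bundle where the singular value condition fails is a finite union of manifolds of codimension greater than $\dim\mc R$ in $\mc R\times\RR^{m\times d}$. For almost every $\rho$ the map avoids it.

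Assumption \ref{ass} holds because there are finitely many trajectories. Suppose the estimator has zero variance in a direction $v$ at some $P\in\mc O$. Then $R(\omega)\,\partial_v\log q_P(\omega)$ is constant. The score has mean zero and $R>0$, so this constant is zero, and therefore $v=0$. Continuity and compactness make the bound uniform.
\end{proof}

\subsection{Opposing Staircases}

For $r<K$ the plateau $P_r$ is a saddle of $G$, whereas the LLC is defined at local minima. We therefore measure the complexity of the plateau \emph{policy}. Let $\lambda_r$ be the LLC of
\[
(A,B)\longmapsto\mathrm{KL}(q_{AB^T}\,\|\,q_{P_r})
\]
at a balanced factorization of $P_r$. These are the parameters approached by training. The function is the entropy-regularized regret for the reward $\log\pi_{P_r}$, under which the plateau policy is optimal.

\begin{corollary}\label{cor}
Take $\rho$ as in Proposition \ref{prop:rl} and $\rank\bar Z\ge K$, and let $\log(1/\eta)\ll\log(1/\eps)\ll1/\eta$. Then REINFORCE satisfies the conclusions of Theorem \ref{thm:main}, and
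\begin{equation}\label{eq:llc}
2\lambda_r=md-\max_{\max(0,d-h)\le i\le d-r}i\,(m+d-h-r-i),\qquad i\in\mathbb Z.
\end{equation}
At each transition $r\to r+1\le K$ the penalized regret falls strictly and the LLC does not fall. The LLC rises strictly if and only if $h+r\le m+d-2$. In particular it rises at every transition when $h<\max(m,d)$.
\end{corollary}

\begin{proof}
The first claim is case (S). Since $P_r\in\mc O$, the divergence is locally comparable to $|AB^T-P_r|^2$. Choose orthonormal bases in which $P_r$ and its balanced factors are supported in their upper left $r\times r$ blocks. Let $\tilde A=A_{22}-A_{21}A_{11}^{-1}A_{12}$, and define $\tilde B$ likewise. Then
\[
P_{22}-P_{21}P_{11}^{-1}P_{12}=A'\tilde B^T,\qquad A'=\tilde A(I-B_{12}^TP_{11}^{-1}A_{12}).
\]
The entries of $P_{11},P_{12},P_{21},A',\tilde B$ form part of a local coordinate system, and $A'$ and $\tilde B$ vanish at the base point. So $\lambda_r$ is $r(m+d-r)/2$ plus the LLC of $|A'\tilde B^T|^2$ at the origin.

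By the theorem of Aoyagi and Watanabe \cite{AW}, for factors of sizes $m'\times h'$ and $d'\times h'$ the latter is
\[
\tfrac12\Bigl(m'd'-\max_{\max(0,d'-h')\le i\le d'}i(m'+d'-h'-i)\Bigr).
\]
This expression combines the cases of their formula. Taking $(m',d',h')=(m-r,d-r,h-r)$ gives \eqref{eq:llc}.

When $r$ increases, the range of $i$ shrinks and every term with $i\ge1$ decreases. If $h+r\le m+d-2$, the maximum at $r$ is attained only at $i\ge1$, so it decreases strictly. Otherwise $h\ge d$ and the maximum is zero at both $r$ and $r+1$.
\end{proof}

Proposition \ref{prop:rl} has the same proof for several layers, and the LLC is then the sum of \eqref{eq:llc} over the layers. Theorem \ref{thm:layers} therefore gives opposing staircases whenever every layer has $h<\max(m,d)$.

\section{Discussion}\label{sec:discussion}

\subsection{Stagewise Learning in Earlier Work}

The greedy algorithm and the saddle-to-saddle picture are due to Li, Luo and Lyu \cite{LLL} and Jacot et al.\ \cite{Jacot}. Complete sequences of stages have been established for linear regression with whitened or nearly commuting data \cite{Saxe,Gidel}, for matrix sensing under restricted isometry \cite{JinIncremental}, and for diagonal linear networks \cite{Berthier,Pesme}. Boix-Adser\`a et al.\ \cite{Boix} treat nonlinear models with diagonal factors, under assumptions on the trajectory. Kunin et al.\ \cite{Kunin} propose a general framework of dormant and active units. Logarithmic clocks appear in several of these works. The new issue here is that the dormant directions rotate, and must be controlled through every transition.

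Chen et al.\ \cite{Chen} proposed that dynamical transitions have Bayesian antecedents, and Levine \cite{Levine} lists opposing staircases among open problems for AI safety. Larsson \cite{Larsson} and Wang and Zhu \cite{WangZhu} give the learning coefficient a dynamical role for Langevin diffusion, whose noise is additive and isotropic. Our results concern the noise that REINFORCE itself produces.

The proofs draw on chain recurrence in stochastic approximation \cite{Conley,Benaim}, Pemantle's condition that noise excite an unstable direction \cite{Pemantle}, comparison of two runs near a saddle \cite{JinSaddle}, and perturbation along connecting orbits \cite{Smale}. Tracking flags and volumes is the standard way to study Lyapunov exponents.

\subsection{Limitations and Open Questions}

Our results concern two-factor weights, vanishing initialization and a coercive penalty. They do not cover the unpenalized convolutional network of \cite{Elliott}, products of three or more factors, or the last step to full rank in the square case. We do not know whether almost every quadratic loss is transverse; case (S) avoids this question.

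The theorems also do not identify SGD with the generalized posterior. The times \eqref{eq:times} depend on singular values of gradients, while the Bayesian critical sample sizes of \cite{Elliott} depend on differences in regret and LLC.

\section{Conclusion}

For factorized policies trained from small weights, stagewise development is generic. Each transition of stochastic policy gradient adds rank and lowers the penalized regret, at a time given by explicit clocks. When the factorization is narrow enough, each transition also raises the LLC of the policy.

\appendix

\section{Theoretical Foundations of Stagewise Training}\label{app}

Section \ref{app:flow} classifies the equilibria of the flow on weights and flags. Section \ref{app:noise} shows that SGD spends little time near the unwanted ones. Section \ref{app:stages} runs the induction over stages, and Section \ref{app:generic} proves genericity. Unless stated otherwise $F$ is Morse. Matrix norms are Frobenius norms, and $C$ denotes constants independent of $\eps$ and $\eta$.

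\subsection{The Flow on Weights and Flags}\label{app:flow}

\subsubsection{Initial Setup}

Let $M$ be the manifold of pairs $x=(Z,\Pi)$, where $\Pi=(\Pi_1\subset\cdots\subset\Pi_K)$ is a flag in $\RR^{m+d}$ with $\dim\Pi_j=j$. Put $\Pi_0=0$. We embed $M$ in Euclidean space using the orthogonal projections $p_j$ onto $\Pi_j$. Invertible matrices act on $M$ from the left, and we write $N\cdot x=\frac d{ds}e^{sN}x|_{s=0}$. The vector field $b(x)=S\cdot x$ generates a flow $\varphi_t$ lifting gradient flow.

Let $J=\operatorname{diag}(I_m,-I_d)$ and $\langle u,v\rangle_J=u^TJv$. The matrices $S[\xi]$ anticommute with $J$. They are exactly the symmetric elements of the Lie algebra $\mathfrak g=\{N:N^TJ+JN=0\}$. The flow therefore conserves $D=Z^TJZ=A^TA-B^TB$. Since $|A^TA|^2\le|P|^2+|A^TA||D|$, bounds on $P$ and $D$ give a bound on $Z$. Thus
\[
\mc W=\{(Z,\Pi):D=0,\ F(P)\le F(0)\}
\]
is compact and forward invariant. Its set $\mc E$ of equilibria consists of the points at which $P$ is critical and each $\Pi_j$ is $S$-invariant.

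There are finitely many critical $P$. Indeed, they form a compact set. If $P^{(i)}\to P$ within it, then $\rank\nabla F(P^{(i)})\ge d_--\rank P$ for large $i$. This forces $\rank P^{(i)}=\rank P$, and nonsingularity of the Hessian gives $P^{(i)}=P$.

At $x\in\mc E$ the linearization $\Lambda_x$ of $b$ is block triangular. Its eigenvalues are those of $-\nabla^2G(Z)$ together with some differences of eigenvalues of $S$. The balanced factorizations of a given $P$ form one $O(h)$-orbit. Hence all these eigenvalues, as $x$ ranges over $\mc E$, lie in one finite subset of $\RR$.

Call a path $x(t)$ a \emph{$\theta$-pseudo-orbit} if it stays within $\theta$ of $\mc W$ and $|x(t+s)-\varphi_s(x(t))|\le\theta$ for $0\le s\le1$.

\begin{lemma}\label{lem:chain}
For each $\delta>0$ there are $\theta>0$ and $C_\delta$ such that every $\theta$-pseudo-orbit, of any length, spends total time at most $C_\delta$ at distance $\ge\delta$ from $\mc E$.
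\end{lemma}

\begin{proof}
We use two facts about semiflows on compact metric spaces \cite[\S5 and Proposition 6.4]{Benaim}. First, each chain recurrent point lies in an internally chain transitive set, and such a set is compact, connected and invariant. Second, suppose a continuous function decreases strictly off a compact invariant set, is constant along orbits in that set, and takes finitely many values there. Then that set contains every internally chain transitive set.

If the lemma failed, compactness would give a point of $\mc W\setminus\mc E$ to which arbitrarily fine pseudo-orbits return, arbitrarily closely and after arbitrarily long times. This point is chain recurrent, so it lies in an internally chain transitive set $\Gamma$. The second fact, applied to $G$, shows that $P$ is critical on $\Gamma$. By connectedness $P$ and $S$ are constant on $\Gamma$. Then
\[
\frac d{dt}\sum_j\tr(Sp_j)=2\sum_j|(I-p_j)Sp_j|^2
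\]
on $\Gamma$, and $\sum_j\tr(Sp_j)$ takes finitely many values on invariant flags. Applying the second fact on $\Gamma$ gives $\Gamma\subset\mc E$, a contradiction.
\end{proof}

\subsubsection{Classification of Equilibria}

Call $x\in\mc E$, with $\rank Z=r$, \emph{sorted} if $P$ is a plateau and, for each $j$, the spectrum of $S|_{\Pi_j}$ consists of an initial segment $\sigma_1,\ldots,\sigma_i$ of the positive eigenvalues, possibly empty, and at most $r$ zeros. Let $\mc B\subset\mc E$ be the set of unsorted equilibria. The matrix $P$ and these spectra are locally constant on $\mc E$, so both $\mc B$ and $\mc E\setminus\mc B$ are compact.

Since $\col Z\subset\ker S$, at a sorted equilibrium we have
\begin{equation}\label{eq:sorted}
\col Z\subset\Pi_j\quad\Longrightarrow\quad\Pi_j=\col Z+\operatorname{span}(e_1,\ldots,e_{j-r}).
\end{equation}
In that case $\tr(Sp_j)\ge\sigma_*$ whenever $j>r$, where $\sigma_*>0$ is the least positive singular value of $\nabla F$ at any critical point.

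Let $E_x$ be the sum of the generalized eigenspaces of $\Lambda_x$ with eigenvalue $\le0$.

\begin{lemma}\label{lem:excite}
For each $x\in\mc B$ there is $\xi$ with $S[\xi]\cdot x\notin E_x$.
\end{lemma}

\begin{proof}
Suppose $x\in\mc E$ and $S[\xi]\cdot x\in E_x$ for all $\xi$. We show that $x$ is sorted. Put $U=\col Z$ and $r=\dim U$.

Projection to the $Z$ coordinate intertwines the linearizations, so $\nabla^2G$ is nonnegative on each vector $S[\xi]Z$. The curve $e^{sS[\xi]}Z$ is balanced of rank $r$. Its product has initial velocity
\[
-(PP^T)^{1/2}\xi-\xi(P^TP)^{1/2},
\]
and these velocities fill the tangent space to the rank $r$ manifold. The Hessian of $F$ on that manifold is therefore nonnegative. It is nonsingular, so $P$ is a plateau.

For any matrix $N$, differentiating $b(e^{sN}x)$ and using $S\cdot x=0$ gives
\begin{equation}\label{eq:bracket}
\Lambda_x(N\cdot x)=(SN-NS)\cdot x+S[\xi_N]\cdot x.
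\end{equation}
Here $\xi_N$ is the derivative of $\nabla F(P)$ along the curve, and it vanishes if $NZ=0$. It follows that the linear space $\{N:N\cdot x\in E_x\}$ is stable under $\operatorname{ad}S$. It therefore contains every $\operatorname{ad}S$-eigencomponent of every $S[\xi]$.

Let $u,v$ be eigenvectors of $S$ that are $J$-orthogonal to $U$, with eigenvalues $\alpha,\beta$ satisfying $\alpha+\beta>0$. Set
\[
N=u(Jv)^T-v(Ju)^T\in\mathfrak g.
\]
Under $\operatorname{ad}S$, the matrix $N$ has eigenvalue $\alpha+\beta$ and $N^T$ has the opposite eigenvalue. Since $N+N^T$ is some $S[\xi]$, we get $N\cdot x\in E_x$. But $NZ=0$, so \eqref{eq:bracket} gives $\Lambda_x(N\cdot x)=(\alpha+\beta)N\cdot x$. Hence $N\cdot x=0$, which means that $N\Pi_j\subset\Pi_j$ for all $j$.

Now let $w\in\Pi_j\setminus U$ be an eigenvector of $S$ with eigenvalue $\mu$. There is an eigenvector $v$ with eigenvalue $-\mu$ that is $J$-orthogonal to $U$ and has $\langle v,w\rangle_J\ne0$. If $\mu\ne0$, take $v=Jw$. If $\mu=0$, use that the form is nondegenerate on $\ker S$. Applying $N$ to $w$ yields the following rule.
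\begin{quote}
Every eigenvector $u$ with eigenvalue greater than $\mu$ that is $J$-orthogonal to both $U$ and $w$ belongs to $\Pi_j$.
\end{quote}
Recall that two eigenvectors are $J$-orthogonal unless their eigenvalues sum to zero.

Suppose $\mu=-\sigma_i<0$. Then $\Pi_j$ contains $w$, the $d_--r-1$ vectors $e_l$ with $l\ne i$, and the $J$-orthogonal complement of $U$ in $\ker S$. The last space has dimension $r+d_+-d_-$. Thus $j\ge d_+>K$, which is impossible. So $S|_{\Pi_j}$ has no negative eigenvalues.

The rule also shows that its positive eigenvalues form an initial segment. If $\Pi_j\cap\ker S\subset U$, there are at most $r$ zeros. Otherwise the rule with $\mu=0$ puts all $d_--r$ vectors $e_l$ in $\Pi_j$. Since $j\le d_-$, there are again at most $r$ zeros.
\end{proof}

\subsubsection{Leaving a Plateau}

\begin{lemma}\label{lem:exit}
Let $P$ be a plateau of rank $r\le K$. Then $p(P)$ is a hyperbolic sink in $\mc M_r$. If $r<K$ and $\delta$ is small, exactly one orbit of $\mc M_{r+1}$ stays within $\delta$ of $p(P)$ for all sufficiently negative times, and it tends to $p(P)$ as $t\to-\infty$.
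\end{lemma}

\begin{proof}
The manifold $\mc M_r$ fibers over the rank $r$ matrices. On the base,
\[
\dot P=-(PP^T)^{1/2}\nabla F-\nabla F\,(P^TP)^{1/2},
\]
which is the gradient flow of $F$ for a Riemannian metric. A nondegenerate local minimum is a hyperbolic sink of such a flow. The fiber consists of flags in $\RR^{m+d}/\col X$. The flag of $p(P)$ is spanned by the leading eigenvectors of $S$, whose eigenvalues are simple, so it is a hyperbolic sink in the fiber.

For the second claim, let $\mc N_r$ be the manifold of tuples $(X,\Pi_{r+1},\ldots,\Pi_K)$ in which $\Pi_{r+1}$ is $J$-isotropic and $X$ is any symmetric matrix with $\col X\subset\Pi_{r+1}$. Reading $P$ as the upper right block of $X$, the same equations define a smooth vector field on $\mc N_r$. This manifold contains $p(P)$. Near that point the function $a=\det(X|_{\Pi_{r+1}})$ has nonzero differential, and
\begin{equation}\label{eq:det}
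\dot a=2\tr(Sp_{r+1})\,a.
\end{equation}
Locally $\{a=0\}$ is an invariant submanifold of $\mc M_r$, and $\{a>0\}$ coincides with $\mc M_{r+1}$. So $p(P)$ is hyperbolic in $\mc N_r$, with the single unstable eigenvalue $2\sigma_1$. By the unstable manifold theorem, the required orbit is the branch $a>0$ of its unstable curve.
\end{proof}

Appending a column $se_1$ replaces $X$ by $X+s^2e_1e_1^T$. As $s\to0$ this tends to $p(P)$ from the side $a>0$, which justifies the description of the greedy curve in Section \ref{sec:setting}.

\subsection{The Effect of Noise}\label{app:noise}

\subsubsection{Comparison with the Flow}

The first $K$ columns of $\bar Z$ are independent under (G). Under (S) we permute the columns to arrange this. Lift the training process to $M$ by setting $\Pi_j=\operatorname{span}(z_1,\ldots,z_j)$, where the $z_i$ are the columns of $Z$. We measure the dormant modes from below and from above by
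\[
v_j=|z_1\wedge\cdots\wedge z_j|\quad(0\le j\le K),\qquad
y_j=|(I-p_{j-1})Z|\quad(1\le j\le K+1),
\]
with $v_0=1$. Let $\kappa_j(x)$ be the largest eigenvalue of the compression of $S$ to $\Pi_{j-1}^\perp$. If $y_{K+1}$ vanishes initially then it vanishes forever, and bounds on it are trivially true.

\begin{lemma}\label{lem:approx}
Suppose $\eps,\eta,\eta L\to0$. On $[0,TL]$ the lifted process is an $o(1)$-pseudo-orbit. Uniformly for $s\le t\le TL$,
\begin{align}
G(Z(t))-G(Z(s))&=-\int_s^t|\nabla G|^2+o(1),\label{eq:energy}\\
\log v_j(t)-\log v_j(s)&=\int_s^t\tr(Sp_j)+o(1),\label{eq:vol}\\
\log y_j(t)-\log y_j(s)&\le\int_s^t\kappa_j+o(1).\label{eq:rem}
\end{align}
Here $o(1)$ denotes quantities tending to zero in probability.
\end{lemma}

\begin{proof}
Stop the process when $Z$ leaves a large ball. The increments of $x$, $G$ and $\log v_j$ are respectively
\[
\eta S[g_k]\cdot x,\qquad\eta\langle\nabla G,S[g_k]Z\rangle,\qquad\eta\tr(S[g_k]p_j),
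\]
each up to $O(\eta^2)$. Put $Y=(I-p_{j-1})Z$. Its next value is $(I-p_{j-1}')(I+\eta S[g_k])Y$, where $p_{j-1}'$ is the new projection. The part removed by this projection has norm $O(\eta|Y|)$. So the increment of $\log y_j$ is $\eta\langle Y,S[g_k]Y\rangle/|Y|^2+O(\eta^2)$.

In each sum, replacing $g_k$ by its conditional mean leaves a martingale with $O(L/\eta)$ increments of size $O(\eta)$. By Doob's inequality its supremum is $O(\sqrt{\eta L})$ in probability. The second-order errors sum to $O(\eta L)$. This proves the three estimates and, by Gronwall's inequality, the approximation of $\varphi_s$ on unit intervals.

The increments of $D$ are $O(\eta^2)$, so $D=o(1)$. Also $G\le F(0)+o(1)$ by \eqref{eq:energy}. The process thus stays within $o(1)$ of $\mc W$, and with probability tending to one it is never stopped.
\end{proof}

\subsubsection{Escape from Unsorted Equilibria}

The set $\mc B$ can have positive dimension. We handle this with one cone field along the whole set. Write $\mc B^\delta$ for its $\delta$-neighborhood in $M$.

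\begin{lemma}\label{lem:cone}
Fix $a_0\in(0,1]$. There are $a_1,a_2>0$ and a smooth field of quadratic forms $Q_x$ on the ambient space, defined near $\mc B$, with the following property. For all small $\delta_1$, all $\delta_0$ sufficiently small relative to $\delta_1$, and all $x,x'\in\mc B^{\delta_0}$ such that $\Delta=x-x'$ has $|\Delta|\le2\delta_1$:
\begin{enumerate}
\item $2Q_x(\Delta,b(x)-b(x'))+(\partial_{b(x)}Q)(\Delta)\ge2a_1Q_x(\Delta)+a_2|\Delta|^2$;
\item if $|\Delta|\ge\delta_1$, then $Q_x(\Delta)<0$;
\item $\EE\,Q_x(S[\xi]\cdot x')\ge a_2$ for every centered $\xi$ with covariance between $a_0I$ and $a_0^{-1}I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Extend $b$ to a tubular neighborhood of $M$ so that the normal directions contribute the eigenvalue $-1$ at equilibria. Choose $a_1>0$ smaller than every positive eigenvalue occurring on $\mc E$. For $x$ near $\mc B$, the matrix $H_x=Db(x)-a_1I$ is hyperbolic, with smooth unstable and stable projections $\pi^+$ and $\pi^-$. For $0<\beta\le1$ put
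\[
Q_x(w)=\int_0^\infty|e^{-tH_x}\pi^+w|^2dt-\beta\int_0^\infty|e^{tH_x}\pi^-w|^2dt.
\]
By Lemma \ref{lem:excite} and compactness, the first integral evaluated at $S[\xi]\cdot x$ has expectation bounded below on $\mc B$. So (3) holds for a small fixed $\beta$, and it extends to nearby $x,x'$ by continuity.

Next, $2Q_x(w,H_xw)=|\pi^+w|^2+\beta|\pi^-w|^2\ge\beta|w|^2/2$. This gives (1), because the remaining terms are $O((\delta_0+\delta_1)|\Delta|^2)$. Finally, the left side of (1) is $O(\delta_0\delta_1)$, since $b$ vanishes on $\mc B$. This gives (2).
\end{proof}

We always take $\delta_0$ so small that $\mc B^{2\delta_0}$ contains no sorted equilibrium. A \emph{crossing} is a passage from $\mc B^{\delta_0/2}$ to the complement of $\mc B^{\delta_0}$. At bounded speed, each crossing spends a definite time at distance at least $\delta_0/2$ from $\mc E$. By Lemma \ref{lem:chain}, sufficiently fine pseudo-orbits of bounded speed make a bounded number of crossings. This includes SGD paths, whose steps are $O(\eta)$.

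\begin{lemma}\label{lem:escape}
Under (S) there is $\delta_0>0$ such that the time spent in $\mc B^{\delta_0/2}$ before $TL$ is $o(L)$ in probability.
\end{lemma}

\begin{proof}
Run two independent copies $x_k,x_k'$ from the same point of $\mc B^{\delta_0}$. Put
\[
\Delta_k=x_k-x_k',\qquad Q_k=Q_{x_k}(\Delta_k),\qquad\beta_k=(1+2a_1\eta)^{-k}.
\]
Let $k_1$ be the first index with $\beta_{k_1}\le\eta^2$, so that $\eta k_1=O(\log(1/\eta))$. Let $\nu$ be the first index at which a copy is outside $\mc B^{\delta_0}$, or $|\Delta_k|\ge\delta_1$, or $k=k_1$.

For $k<\nu$ let $W_k=Q_{k+1}-(1+2a_1\eta)Q_k$. We have
\[
\Delta_{k+1}-\Delta_k=\eta(b(x_k)-b(x_k'))+\eta(S[\xi]\cdot x_k-S[\xi']\cdot x_k')+O(\eta^2),
\]
where $\xi,\xi'$ are conditionally independent and centered. Expand $Q_{k+1}$, and apply Lemma \ref{lem:cone}(1) to the first-order terms and (3) to the term quadratic in the noise. The other terms contribute $O(\eta^2|\Delta_k|+\eta^3)$ to the conditional mean. For small $\delta_1$ and $\eta$ we obtain
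\[
\EE_kW_k\ge a_2\eta(|\Delta_k|^2+\eta),\qquad|W_k|\le C\eta(|\Delta_k|+\eta).
\]

The process $Y_k=\beta_kQ_k/\eta$ starts at zero and has the bounded increments $\beta_{k+1}W_k/\eta$. Use $e^{-u}\le1-u+u^2$ for $|u|\le1$. For a small constant $\zeta>0$, the two bounds above give
\[
\EE_ke^{-\zeta(Y_{k+1}-Y_k)}\le1-\tfrac12\zeta a_2\eta\beta_{k+1}.
\]
Hence
\[
V_k=\exp\Bigl(-\zeta Y_k+\tfrac12\zeta a_2\,\eta\sum_{l=1}^k\beta_l\Bigr),
\]
stopped at $\nu$, is a supermartingale with $V_0=1$.

Suppose both copies are still in $\mc B^{\delta_0}$ at index $\nu$. If $|\Delta_\nu|\ge\delta_1$, then $Y_\nu<0$ by Lemma \ref{lem:cone}(2), and $\eta\nu\ge\delta_1/C$. Otherwise $\nu=k_1$ and $Y_\nu\le C\eta$. In both cases $V_\nu\ge1+a_3$ for a constant $a_3>0$. This event therefore has probability at most $1/(1+a_3)$.

By symmetry, a single copy leaves $\mc B^{\delta_0}$ within $k_1$ steps with probability bounded below, uniformly in its starting point. By the Markov property its expected exit time is $O(\log(1/\eta))$. With probability tending to one the number of crossings is at most a fixed constant. The total time in $\mc B^{\delta_0/2}$ is thus $O(\log(1/\eta))=o(L)$ in probability.
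\end{proof}

\subsection{Proof of the Staircase Theorems}\label{app:stages}

There are finitely many possible sequences of plateaus. We may therefore enlarge $T$ so that it exceeds every finite $\tau_j$ that can occur.

Take any sequence of parameters $(\eps,\eta)$ as in Theorem \ref{thm:main}, and realize the processes on one probability space. Along a subsequence, the errors in Lemma \ref{lem:approx}, and under (S) also in Lemma \ref{lem:escape}, tend to zero almost surely. Fix such an outcome. It suffices to show that every subsequence has a further subsequence along which the conclusions eventually hold. The rest of the argument is thus deterministic, and we pass to subsequences freely. Gradient flow satisfies the conclusions of Lemma \ref{lem:approx} as well.

Call $(X,\Pi_{r+1},\ldots,\Pi_K)$ the \emph{$r$-state}. It evolves autonomously under the flow. We use the following consequence of compactness twice.
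\begin{itemize}
\item[($*$)] Suppose the $r$-state tends to $p(P)$ at times $s$, and first reaches distance $\delta$ from it at later times $t$. Then $t-s\to\infty$. Along a subsequence, the paths shifted by $t$ converge to an orbit in $\mc W$ whose $r$-state is within $\delta$ of $p(P)$ at all negative times and at distance $\delta$ at time zero.
\end{itemize}

Let $c_1,\ldots,c_K$ be the clocks of Section \ref{sec:theorem}. Define $c_{K+1}$ by the same rule in the square case, and by $c_{K+1}=-1$ otherwise. Their values up to $\tau_{r+1}$ depend only on $P_0,\ldots,P_r$. Since singular values are distinct, $c_j(\tau_r)<0$ for $j>r$. Consider the bounds
\begin{equation}\label{eq:clocks}
\begin{aligned}
\log y_j&\le L\,c_j(\tau)+o(L)&&(r<j\le K+1),\\
\log v_j&=L\sum_{i\le j}c_i(\tau)+o(L)&&(r\le j\le K).
\end{aligned}
\end{equation}
We prove the following by induction.
\begin{itemize}
\item[$(I_r)$] There are times $t_r=(\tau_r+o(1))L$ at which the $r$-state tends to $p(P_r)$, for a plateau $P_r$ of rank $r$, and \eqref{eq:clocks} holds with $\tau=\tau_r$.
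\end{itemize}
The integrands in \eqref{eq:vol} and \eqref{eq:rem} are bounded, so \eqref{eq:clocks} is unaffected by a time shift of $o(L)$. It holds at time zero with $r=0$ and $\tau=0$. The base case $(I_0)$ is established at the end of Step 2 under (S), and at the end of Step 3 under (G).

\paragraph{Step 1: the plateau persists.}
Assume $(I_r)$, and fix $\tau'\in(\tau_r,\tau_{r+1})$ with $\tau'\le T$. Starting at $t_r$, stop at $\tau'L$, or earlier if the $r$-state reaches distance $\delta$ from $p(P_r)$ or $\log y_{r+1}$ reaches $Lc_{r+1}(\tau')/2$.

Until then $y_{r+1}\to0$. So $\Pi_r$ is within $O(\delta)+o(1)$ of the column space of a balanced factorization of $P_r$, and $\kappa_{r+1}\le\sigma_1(P_r)+O(\delta)+o(1)$. For small $\delta$, \eqref{eq:rem} shows that $y_{r+1}$ does not reach its threshold. This includes $r=K$: outside the square case, either $K=h$ and $y_{K+1}=0$, or $K=d_-$ and $\sigma_1(P_K)=0$.

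If the $r$-state reached distance $\delta$, the orbit given by ($*$) would lie in $\mc M_r$. A hyperbolic sink has no other backward orbit in a small neighborhood, so this contradicts Lemma \ref{lem:exit}. As $\delta$ is arbitrary, the $r$-state tends to $p(P_r)$ uniformly on $[t_r,\tau'L]$. This is conclusion (1).

On that interval, for the indices in \eqref{eq:clocks},
\[
\tr(Sp_j)=\sigma_1(P_r)+\cdots+\sigma_{j-r}(P_r)+o(1),\qquad\kappa_j\le\sigma_{j-r}(P_r)+o(1).
\]
So \eqref{eq:clocks} propagates to $\tau'$. If $r<K$, let $\tau'\uparrow\tau_{r+1}$. Then \eqref{eq:clocks} holds with $\tau=\tau_{r+1}$ at all times $(\tau_{r+1}+o(1))L$. In particular, at such times
\begin{equation}\label{eq:ring}
\log v_{r+1}=o(L),\qquad y_{r+2}\to0.
\end{equation}

\paragraph{Step 2: noise finds the next plateau.}
Assume (S), and take any times $t=(\tau_{r+1}+o(1))L$. By \eqref{eq:ring} and Lemma \ref{lem:escape}, we can choose $L'=o(L)$ with $L'\to\infty$ such that both $|\log v_{r+1}(t)|$ and the time spent in $\mc B^{\delta_0/2}$ are $o(L')$.

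On $[t,t+L']$ we have $y_{r+2}\to0$. By Lemma \ref{lem:chain} and compactness, the process spends all but $o(L')$ of this interval in any given neighborhood of the set of sorted equilibria with $\col Z\subset\Pi_{r+1}$. By \eqref{eq:sorted}, these equilibria are of two kinds:
\begin{itemize}
\item those of rank $r+1$, whose $(r+1)$-state is $p(P')$ for a plateau $P'$;
\item those of lower rank, at which $\tr(Sp_{r+1})\ge\sigma_*$.
\end{itemize}
Suppose the process stayed a fixed distance from the first kind. Then \eqref{eq:vol} would give $\log v_{r+1}(t+L')\ge\sigma_*L'/2-o(L')\to\infty$, although $Z$ is bounded. So it approaches the first kind, which proves $(I_{r+1})$.

The same argument starting at time zero proves $(I_0)$. There $y_1=|Z|\to0$, and the only sorted equilibrium with $Z=0$ is $p(0)$.

\paragraph{Step 3: the exit is greedy.}
Assume $(I_r)$ with $r<K$, under either hypothesis. Fix a small $\delta$, and let $t$ be the first time after $t_r$ at which the $r$-state reaches distance $\delta$ from $p(P_r)$. Step 1 gives $t\ge(\tau_{r+1}-o(1))L$. Until time $t$ we have $\tr(Sp_{r+1})\ge\sigma_1(P_r)/2$. Since $v_{r+1}$ is bounded, \eqref{eq:vol} and \eqref{eq:ring} give $t\le(\tau_{r+1}+o(1))L$.

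By \eqref{eq:ring}, the orbit given by ($*$) has $\col X\subset\Pi_{r+1}$. Its rank is at least $r$, and rank $r$ is excluded as in Step 1. So it lies in $\mc M_{r+1}$, and by Lemma \ref{lem:exit} it is the exit orbit. The process follows this orbit for every fixed time, and hence for a time tending to infinity sufficiently slowly.

Under (G) this proves $(I_{r+1})$, with $P_{r+1}$ the next plateau in the definition of transversality.

Under (S), suppose the greedy curve converges to a plateau $P'$ of rank $r+1$. Start Step 2 at times when $P(t)\to P'$. Throughout the interval used there, $P$ is within $o(1)$ of the matrices of rank at most $r+1$, and $F(P)\le F(P')+o(1)$ by \eqref{eq:energy}. Since $P'$ is a strict local minimum on that set, $P$ tends to $P'$ throughout. Thus $P_{r+1}=P'$, which is conclusion (3).

It remains to prove $(I_0)$ under (G). For bounded times $Z\to0$, and the flag follows $e^{tS[\nabla F(0)]}$. The determinant condition says that $\bar z_1\wedge\cdots\wedge\bar z_j$ has a nonzero component along $e_1\wedge\cdots\wedge e_j$, the simple leading eigenvector in the $j$th exterior power. So the flag converges to that of $p(0)$, and we may take $t_0\to\infty$ slowly.

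\paragraph{Step 4: descent.}
Between $t_r$ and $t_{r+1}$, the product $P$ crosses a small annulus around $P_r$ containing no critical point. This takes time bounded below, and meanwhile $|\nabla G|$ is bounded below. By \eqref{eq:energy}, $F(P_{r+1})<F(P_r)$. This completes the proof of Theorem \ref{thm:main}. \qed

\begin{proof}[Proof of Theorem \ref{thm:layers}]
Take one flag for each layer and let matrices act layer by layer. Call an equilibrium sorted if the tuple $P$ is a plateau and the spectral condition holds in each layer. In Lemma \ref{lem:excite}, the Hessian argument now applies to the product of the rank manifolds, and each matrix $N$ is taken in a single layer. Lemmas \ref{lem:chain} and \ref{lem:approx}--\ref{lem:escape}, and the sink assertion of Lemma \ref{lem:exit}, then hold with the same proofs.

Step 1, with a threshold in each layer, shows that a plateau persists until the next clock reaches zero. Let $r'_l$ be the number of clocks in layer $l$ that are zero at that moment. In each layer we then have $\log v_{r'_l}=o(L)$ and $y_{r'_l+1}\to0$. Apply Step 2 to the product over layers of the volumes $v_{r'_l}$. At a relevant sorted equilibrium every layer contributes a nonnegative trace, and a layer of rank less than $r'_l$ contributes at least $\sigma_*$. So within time $o(L)$ the process reaches a plateau with rank vector $(r'_l)$. Step 4 gives descent.
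\end{proof}

\subsection{Genericity of Transverse Losses}\label{app:generic}

\begin{proof}[Proof of Theorem \ref{thm:generic}]
\emph{Openness.} Let $F_i\to F$ in the uniform $C^2$ norm, with $F$ Morse. Any sequence of critical points of the $F_i$ has a subsequence converging to a critical point of $F$. As in Section \ref{app:flow}, the ranks eventually agree with that of the limit. The Hessian and singular value conditions then hold by continuity, so $F_i$ is Morse for large $i$.

The vector fields on $\mc N_r$ and $\mc M_{r+1}$ converge locally in $C^1$. Hyperbolic equilibria and their local unstable manifolds vary continuously, and entering a trapping neighborhood of a sink is an open condition. So transversality is open too.

\emph{Density.} First add a small generic linear function, cut off outside a large ball. The transversality argument of Proposition \ref{prop:rl} shows that the result is Morse. Suppose inductively that the exit orbits lead through $P_0,\ldots,P_r$ as required. We will adjust the next one by small perturbations supported in $\{F<F(P_r)\}$ and away from the critical points. These preserve the Morse property and the earlier exit orbits.

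Lift the exit orbit of $P_r$ to an orbit $x(t)$ in $\mc W$ with $\col Z=\Pi_{r+1}$. By Lemma \ref{lem:chain} its limit set is a connected subset of $\mc E$, so it is either entirely sorted or contained in $\mc B$. Suppose it is sorted. If its rank were below $r+1$, then \eqref{eq:sorted} and \eqref{eq:det} would make $\det(X|_{\Pi_{r+1}})$ unbounded. So its rank is $r+1$, and by \eqref{eq:sorted} the exit orbit converges to $p(P_{r+1})$ for a plateau $P_{r+1}$, as required.

Suppose instead that $x(t)$ tends to $\mc B$. Use Lemma \ref{lem:cone} with $a_0=1$, and choose $t_1$ after which $x(t)\in\mc B^{\delta_0/4}$. By part (3) of that lemma there is $\xi$ such that $w=S[\xi]\cdot x(t_1)$ has $Q_{x(t_1)}(w)>0$.

Along the orbit $\frac d{dt}F(P(t))<0$, so $P(t)$ is an embedded curve. Let $\chi\ge0$ be a smooth function of integral one, supported in a short interval $(t_1,t_2)$. Put
\[
\alpha(t)=\frac{\langle\xi,\dot P(t)\rangle}{\langle\nabla F(P(t)),\dot P(t)\rangle}.
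\]
The field $\chi(\xi-\alpha\nabla F)$ is normal to the curve. Using tubular coordinates, we can therefore find a smooth function $f$, supported near the arc and inside $\{F(P(t_2))<F<F(P(t_1))\}$, with
\[
\nabla f(P(t))=\chi(t)\bigl(\xi-\alpha(t)\nabla F(P(t))\bigr)\qquad\text{for all }t.
\]

Let $x^s$ be the lifted exit orbit for $F+sf$ that agrees with $x$ before $t_1$. Its first variation in $s$ solves the linearized equation with forcing $\chi(S[\xi]\cdot x-\alpha b(x))$. Since $b(x(t))$ solves the homogeneous equation, the second forcing term only shifts time. Hence
\[
x^s\Bigl(t_2+s\!\int\chi\alpha\Bigr)-x(t_2)=s\bigl(w+O(t_2-t_1)\bigr)+o(s).
\]
For $t_2-t_1$ small and then $s\ne0$ small, this difference $\Delta$ has $Q_{x(t_2)}(\Delta)>0$.

From then on both orbits follow the unperturbed flow. While both are in $\mc B^{\delta_0}$, Lemma \ref{lem:cone}(1) makes $Q(\Delta)$ grow exponentially, and (2) keeps $|\Delta|<\delta_1$. This cannot continue forever. So the perturbed orbit leaves $\mc B^{\delta_0}$, completing a crossing.

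If it tends to $\mc B$ again, repeat the construction further along, at lower values of $F$. Choose the perturbations to have arbitrarily small total norm. The resulting paths are then arbitrarily fine pseudo-orbits of the unperturbed flow, so the number of their crossings is bounded. Each repetition adds a crossing, so the procedure stops after finitely many steps with a sorted limit set. This completes the induction.
\end{proof}

\end{document}
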